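# Nearly Parametric $L^2$ Estimation of the Density Function for a Class of Random Coefficient Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The random coefficient model $X_j=A_jX_{j-1}+\varepsilon_j$ is a standard example in kernel density estimation for dependent data. Its two noise sequences cannot be recovered from the observations, so the known root-$n$ density estimators, which use residuals, do not apply. Suppose that $A_j$ and $\varepsilon_j$ are independent with unknown bounded densities, that $EA_j^2<1$, that $\varepsilon_j$ has finite variance and a density of order $O(y^{-2})$, and that the marginal density $f$ is positive at the origin. We show that $f$ can be estimated with mean integrated squared error $O(n^{-1}\log n)$, with no smoothness assumption on either noise density. When the constants in these conditions are fixed and not too restrictive, this is the minimax rate, while no kernel estimator with nonrandom kernel and bandwidth does better than $n^{-2/3}$. Two examples mark the limits of the result. Without positivity at the origin the minimax rate is $n^{-2/3}$, and in the uniform norm the minimax error is at least of order $n^{-1/3}$.

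**AMS Classifications:** 62G07, 62G20, 62M10.

**Keywords:** Random Coefficient Autoregression, Marginal Density, Minimax Rate of Convergence, Kernel Density Estimators, Characteristic Function.

**Short running title:** Density estimation for random coefficient processes

## 1. Introduction

The marginal density of a nonlinear time series is rarely available in closed form, and it is usually estimated by the kernel method. Much work has gone into showing that this method tolerates dependence. Li, Lu and Chai, following Bierens (1983), treat $v$-stable functions of a $\phi$-mixing sequence, and their first nonlinear example is the random coefficient model. For twice differentiable densities they obtain uniform rates slower than $n^{-1/3}$. We ask how well the density of that model can be estimated by any method. In integrated squared error the dependence turns out to help, and the optimal rate is parametric up to one logarithm.

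We first fix the model. Let $\{A_j\}$ and $\{\varepsilon_j\}$ be two independent iid sequences, and let $X_1,\dots,X_n$ be observations from the causal stationary solution of
$$X_j=A_jX_{j-1}+\varepsilon_j. \tag{1.1}$$
Denote by $f$ the density of $X_j$. We write $A,\varepsilon,X$ for independent copies of $A_j,\varepsilon_j,X_j$.

**Definition 1.** Let $L\ge1$ and $1/2\le\rho<1$. The model (1.1) belongs to the class $\mathcal P(L,\rho)$ if

- **(C1)** $EA^2\le\rho^2$ and $E\varepsilon^2\le L$;
- **(C2)** $A$ has a density $q\le L$, and $\varepsilon$ has a density $p(y)\le L/(1+y^2)$;
- **(C3)** $f(0)\ge1/L$.

Condition (C1) is the usual condition for second-order stationarity. Under (C2), $f(y)=Ep(y-AX)$ is continuous, so (C3) makes sense. It holds for some $L$ whenever $p$ is positive near the origin, because $0$ then belongs to the support of $X$.

The kernel estimator is
$$f_n(x)=(nh_n)^{-1}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big). \tag{1.2}$$
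We will see that its best maximal mean integrated squared error on $\mathcal P(L,\rho)$ is of order $n^{-2/3}$, whereas
$$\inf_{\hat f}\ \sup_{\mathcal P(L,\rho)}E\|\hat f-f\|_2^2\ \asymp\ \frac{\log n}{n}. \tag{1.3}$$
The lower bounds in these statements require $L$ to exceed an absolute constant.

To explain (1.3), let $a,b,g,\varphi$ be the characteristic functions of $A,\varepsilon,AX,X$. For a function $G$ on $R$ and $t>0$, write $G^u(t)=t^{-1}G(u/t)$. Then
$$E(e^{itX_{j+1}}\mid X_j=x)=b(t)a(tx),\qquad \varphi=bg,\qquad g(t)=\int a(u)f^u(t)\,du. \tag{1.4}$$
The observations that follow a visit to an interval of length about $1/t$ around zero estimate $b(t)$ with variance of order $t/n$. Since $|g(t)|\le C/t$, this contributes $1/(nt)$ to the squared error for $\varphi(t)$, and integration gives the logarithm.

The harder task is to estimate $g$ at the same cost. By (1.4), a single value $a(u)$ is visible along the whole hyperbola $tx=u$, and we pool the data along these hyperbolas. The pooling weights depend on $f$ itself. We show that replacing $f$ by a pilot estimate produces an improved pilot, and we iterate.

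Section 2 gives the regularity of $f$ and two inequalities. The improvement step is constructed in Section 3, and the upper bound in (1.3) is proved in Section 4. Lower bounds are considered in Section 5, and two examples are given in Section 6.

We close this section with the related literature. Root-$n$ estimation of the density of a function of several independent variables goes back to Frees (1994); see also Giné and Mason (2007). It was obtained for invertible linear processes by Schick and Wefelmeyer (2007), and for models with parametric conditional mean and variance by Truquet (2016). These are the closest results we know. Both use estimated innovations, which are not available in (1.1). A logarithmic loss for such estimators appears in a different problem in Schick and Wefelmeyer (2009).

Estimation of the laws of independent random coefficients was studied for regression by Beran and Hall (1992). For (1.1), Athreya, Saha and Srivastava (2017) estimate $a$ and $b$ consistently from transitions that start near given points, and our estimate of $b$ is of this kind. We also borrow block thresholding from Hall, Kerkyacharian and Picard (1998) and Cai (1999). We know of no earlier estimator of $f$ in (1.1), with both laws unknown, that improves on the kernel rate.

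## 2. Regularity of $f(x)$ and Two Inequalities

In Sections 2–4, $C$ denotes a positive constant that depends only on $L$ and $\rho$ and may change from place to place. Let $p_k(x,y)$ be the $k$-step transition density of (1.1), and put $w(y)=(1+|y|)^{-6/5}$. Note that $EX^2\le C$, $p_k\le L$, and $\|a\|_2^2,\|b\|_2^2\le2\pi L$.

**Lemma 1.** *Under (C1) and (C2) there are $C_0\geq 1$ and $\lambda\in(0,1)$, depending only on $L,\rho$, such that*

*(i) $|g(t)|\le C_0/|t|$, $\ \|f'\|_2\le C_0$, and $f(y)\le C_0/(1+y^2)$;*

*(ii) $|p_k(x,y)-f(y)|\le C\lambda^k(1+|x|)w(y)$ for all $k\ge1$, all $x$ and almost all $y$.*

**Proof.** Start (1.1) from an arbitrary law, and let $\varphi_k$ be the characteristic function after $k$ steps. Then $\varphi_{k+1}=bg_k$, where $g_k(t)=\int q(\theta)\varphi_k(t\theta)d\theta$. Every Lebesgue norm of $q$ is at most $L$, so Hölder's inequality gives
$$|g_k(t)|\le\min\{1,\ L\|\varphi_k\|_s|t|^{-1/s}\},\qquad s\ge1 .$$
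Therefore, successively,
$$\|\varphi_1\|_2\le\|b\|_2\le C,\qquad\|\varphi_2\|_{3/2}\le\|b\|_2\|g_1\|_6\le C,\qquad\|\varphi_3\|_1\le\|b\|_2\|g_2\|_2\le C .$$
As the initial law was arbitrary, $|g_k(t)|\le C/|t|$ for all $k\ge3$. Starting from $f$, we get $|g(t)|\le C/|t|$ and $\int t^2|\varphi|^2\le C$. This proves the first two bounds in (i).

Next, $p_1(x,y)=\int q(\theta)p(y-\theta x)d\theta$. From (C2) and $1+y^2\le2(1+z^2)(1+(y-z)^2)$,
$$p_1(x,y)\le L\min(1,|x|^{-1}),\qquad p_1(x,y)\le2L\frac{1+x^2}{1+y^2}.$$
Integrating the second bound against $f$ finishes (i). The geometric mean of the two bounds, with weights $1/3$ and $2/3$, gives the case $k=1$ of
$$p_k(x,y)\le C(1+|x|)(1+|y|)^{-4/3}. \tag{2.1}$$
The general case follows because $E(|X_{k-1}|\mid X_0=x)\le|x|+C$.

Now start from the point $x$, and drive a stationary solution by the same noise. Since $E|A|\le\rho$, we have $|\varphi_k(t)-\varphi(t)|\le C|t|\rho^k(1+|x|)$. For $k\ge4$ we also have $\int_{|t|>R}(|\varphi_k|+|\varphi|)\le CR^{-1/2}$. Fourier inversion with $R=\rho^{-2k/5}$ yields
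$$|p_k(x,y)-f(y)|\le C\rho^{k/5}(1+|x|), \tag{2.2}$$
which is trivial for $k\le3$. The bound (2.1) also holds for $|p_k-f|$. Its geometric mean with (2.2), with weights $9/10$ and $1/10$, is (ii). ∎

A *block* is a stretch $X_{j_0+1},\dots,X_{j_0+N+1}$. For a function $W(x,y)$ with values in a separable Hilbert space, put
$$M[W]=\frac1N\sum_{j=j_0+1}^{j_0+N}W(X_j,X_{j+1}),\qquad V(x)=\int\|W(x,y)\|^2p_1(x,y)\,dy .$$
We call $W^\circ=\iint W(x,y)p_1(x,y)f(x)\,dy\,dx$ the *centre* of $M[W]$. Let $\mathcal F_j=\sigma(X_i,\ i\le j)$.

**Lemma 2.** *Assume (C1) and (C2). Let $W$ be possibly random but $\mathcal F_{j_0}$-measurable, and suppose that $\int Vw\le D$ a.s. for a constant $D$. Then*
$$E\|M[W]-W^\circ\|^2\le CD/N .$$

**Proof.** Put $Z_j=W(X_j,X_{j+1})-W^\circ$ for $j>j_0$. By Lemma 1, $\|W^\circ\|^2\le CD$ and
$$E(\|W(X_j,X_{j+1})\|^2\mid\mathcal F_{j_0})=\int V(x)p_{j-j_0}(X_{j_0},x)\,dx\le CD(1+|X_{j_0}|).$$
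Hence $E\|Z_j\|^2\le CD$. For $l\ge j+2$,
$$\|E(Z_l\mid\mathcal F_{j+1})\|\le\int\sqrt{V(x)}\,|p_{l-j-1}(X_{j+1},x)-f(x)|\,dx\le C\lambda^{l-j}(1+|X_{j+1}|)\sqrt D .$$
By the Cauchy–Schwarz inequality, $|E\langle Z_j,Z_l\rangle|\le CD\lambda^{|l-j|}$ for all $j,l$. Summation finishes the proof. ∎

We will check the hypothesis of Lemma 2 by Plancherel's theorem. Since $p_1\le L$,
$$W(x,y)=\int e^{isy}\Psi(x,s)\,ds\quad\text{implies}\quad V(x)\le2\pi L\int\|\Psi(x,s)\|^2ds. \tag{2.3}$$

**Corollary.** *Let $K$ be a square integrable probability density with finite first moment, and let $h_n=n^{-1/3}$. Then $E\|f_n-f\|_2^2=O(n^{-2/3})$, uniformly under (C1) and (C2).*

**Proof.** The squared bias is $O(h_n^2)$ because $\|f'\|_2\le C_0$. The variance is $O((nh_n)^{-1})$ by Lemma 2 in the space $L^2(R)$. ∎

**Lemma 3.** *Let $\eta_1,\dots,\eta_m$ be martingale differences in a Hilbert space. Suppose that $\|\eta_k\|^2\le4\ell$, and that the conditional expectation of $|\langle h,\eta_k\rangle|^2$ given the past is at most $2\pi L\|h\|^2$ for all $h$. Then*
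$$P\Big(\Big\|\sum_{k=1}^m\eta_k\Big\|^2>8m\ell\Big)\le\exp\Big\{-\Big(\frac{8\pi L}{\ell}+\frac6{\sqrt m}\Big)^{-1}\Big\}.$$

**Proof.** Let $H_k$ be the partial sums. Let $\nu$ be the first $k$ with $\|H_k\|^2>8m\ell$, or $m$ if there is none. Then
$$\|H_\nu\|^2\le4m\ell+Y,\qquad Y=2\sum_{k\le\nu}\mathrm{Re}\langle H_{k-1},\eta_k\rangle .$$
The martingale $Y$ has increments bounded by $B=12\ell\sqrt m$ and total conditional variance at most $\Sigma=64\pi Lm^2\ell$. The inequality of Freedman (1975) states that $P(Y\ge x)\le\exp\{-x^2/(2\Sigma+2Bx)\}$. Take $x=4m\ell$. ∎

## 3. Improvement of a Pilot Estimate

In this section and the next, the model belongs to $\mathcal P(L,\rho)$. Let $\mathcal C$ be the set of absolutely continuous functions $F$ with
$$0\le F(x)\le C_0/(1+x^2),\qquad\|F'\|_2\le C_0,\qquad F(0)\ge1/L .$$
This is a closed convex subset of $L^2(R)$, and it contains $f$.

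Suppose we have a pilot $F\in\mathcal C$, computed from earlier data, followed by three consecutive disjoint blocks of $N+1$ observations. Denote their averages by $M_1,M_2,M_3$, and put $\delta=\|F-f\|_2$. Fix $r\in(0,1/4]$. The constants $C$ will not depend on $r$.

Put $\ell=32\pi L\log N$. Throughout, $N$ exceeds a constant depending on $L,\rho$. In particular, every member of $\mathcal C$ is at least $1/(2L)$ on $[-1/\ell,1/\ell]$.

The *bands* are the intervals $I=[\tau,2\tau)$ with $\tau=2^i\ell\le\sqrt N$, $i\ge0$. Each band is divided into $\tau/\ell$ *cells* $Q$ of length $\ell$. We estimate $\varphi$ on a fixed band $I$ in three steps. From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(I,dt)$, and $\|\cdot\|_Q$ to $L^2(Q,dt)$.

**Step 1: estimation of $b$ up to a constant.** With $c_0=1/(2LC_0)$, define for $t\in I$
$$\kappa_t(x)=\frac{t\,1\{|tx|\le r\}}{2rF(x)},\qquad\hat d(t)=\max\{M_1[\kappa_t(x)],c_0\},\qquad\hat b(t)=M_2\Big[\frac{e^{ity}\kappa_t(x)}{\hat d(t)}\Big].$$
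Let $b^\circ(t)$ be the centre of $\hat b(t)$, and let $\gamma=(2r)^{-1}\int_{-r}^ra(u)du$. Since $|a(u)-1|\le|u|$, we have $|\gamma-1|\le r$. Also $|\gamma|\le1$.

**Lemma 4.** *For $t\in I$,*
$$E|\hat b(t)-b^\circ(t)|^2\le\frac{Ct}{rN},\qquad E|b^\circ(t)-\gamma b(t)|^2\le Ct|b(t)|^2\Big(rE\delta^2+\frac1{rN}\Big).$$

**Proof.** We have $\|\kappa_t\|_2^2\le Ct/r$, so the first bound follows from Lemma 2. Put $d(t)=\int\kappa_tf$. Then $d(t)\ge c_0$, and Lemma 2 also gives $E|\hat d(t)-d(t)|^2\le Ct/(rN)$.

By the definition of $\gamma$, $\int(a(tx)-\gamma)\kappa_t(x)F(x)dx=0$. Hence (1.4) gives
$$b^\circ(t)-\gamma b(t)=\frac{b(t)}{\hat d(t)}\Big\{\gamma(d(t)-\hat d(t))+\int(a(tx)-\gamma)\kappa_t(x)(f-F)(x)\,dx\Big\}.$$
The last integral has modulus at most $2r\|\kappa_t\|_2\delta\le C\sqrt{rt}\,\delta$. ∎

**Step 2: choice of the pooling weights.** This step uses only $F$ and the first block. Put
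$$m=\lceil N/(36L\tau)\rceil,\qquad\sigma^2=8\ell/m .$$
Let $j_1<j_2<\cdots$ be the successive times, from the start of that block, at which $|X_j|\le1/(18\tau)$. If $X_{j_m+1}$ lies in the block, put
$$b^*(t)=\frac1m\sum_{k=1}^me^{itX_{j_k+1}},$$
and otherwise put $b^*=0$. Let $S$ be the union of the cells $Q\subset I$ with $\|b^*\|_Q\ge18\sigma$. For $u\in R$ define
$$v_u=b^*1_SF^u,\qquad\Lambda(u)^2=\sigma^2\sum_{Q\subset S}\sup_{t\in Q}F^u(t)^2,\qquad U=\{u:\|v_u\|>9\Lambda(u)\}.$$
Set $e_u=v_u/\|v_u\|$ for $u\in U$, and $e_u=0$ otherwise.

**Lemma 5.** *There is an event $\mathcal G$, determined by the first block, with $P(\mathcal G^c)\le C\tau/N$, on which*

*(i) $\|b1_{I\setminus S}\|^2\le C\tau^2/N$;*

*(ii) $\|b1_SF^u-v_u\|\le\|v_u\|/4$ for all $u\in U$;*

*(iii) $\int_{U^c}\|b1_SF^u\|^2du\le C(\ell/N)(\ell/\tau)^{1/5}$.*

**Proof.** Put $\eta_k(t)=e^{itX_{j_k+1}}-b(t)a(tX_{j_k})$ and $\xi=m^{-1}\sum_{k\le m}\eta_k$. Let $\mathcal G$ be the event that $X_{j_m+1}$ lies in the first block and that $\|\xi\|_Q\le\sigma$ for every cell $Q\subset I$.

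The probability of a visit is at least $1/(18L\tau)$. By Lemma 2, the frequency of visits has variance at most $C/(N\tau)$. So the first requirement fails with probability at most $C\tau/N$.

By the strong Markov property and (2.3), the $\eta_k$ satisfy the conditions of Lemma 3 in $L^2(Q)$. As $m\ge\sqrt N/(36L)$, we get $P(\|\xi\|_Q>\sigma)\le N^{-2}$ for large $N$. There are fewer than $N$ cells, and the bound on $P(\mathcal G^c)$ follows.

On $\mathcal G$ we have $b^*=b\tilde a+\xi$, where $\tilde a(t)=m^{-1}\sum_k a(tX_{j_k})$ satisfies $|\tilde a-1|\le1/9$. Thus
$$|b-b^*|\le\tfrac18|b^*|+\tfrac98|\xi|\quad\text{on } I. \tag{3.1}$$
For a cell outside $S$ this gives $\|b\|_Q\le C\sigma$, and summation over the cells gives (i). Also $\|\xi1_SF^u\|\le\Lambda(u)$, so (3.1) gives (ii).

For (iii), let $o_Q(u)=\sup_QF^u-\inf_QF^u$ and $\Theta(u)^2=\sigma^2\sum_{Q\subset I}o_Q(u)^2$. By the definition of $S$,
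$$\|v_u\|^2\ge(18\sigma)^2\sum_{Q\subset S}\inf_Q(F^u)^2,$$
and hence $\Lambda(u)\le\|v_u\|/18+\Theta(u)$. For $u\notin U$ it follows that $\Lambda(u)\le2\Theta(u)$. Then (3.1) gives
$$\|b1_SF^u\|\le\tfrac98(\|v_u\|+\Lambda(u))\le23\,\Theta(u).$$

It remains to integrate $\Theta^2$. We have
$$o_Q(u)^2\le\ell\int_Q|\partial_tF^u(t)|^2dt,\qquad \partial_tF^u(t)=-t^{-2}\{F(x)+xF'(x)\}\big|_{x=u/t}.$$
For $R\ge1$, use this when $|u|\le R\tau$, and use $o_Q(u)\le2C_0\tau/u^2$ otherwise. We get
$$\int o_Q(u)^2du\le\frac C\tau\Big\{\frac{\ell^2R^2}{\tau^2}+R^{-3}\Big\}.$$
With $R=(\tau/\ell)^{2/5}$, this yields $\int\Theta^2\le Cm^{-1}(\ell/\tau)^{6/5}$, which proves (iii). ∎

**Step 3: estimation of $g$.** For $u\in U$, let $\hat z(u)$ be the point nearest to $\langle\hat bF^u,e_u\rangle$ in the closed complex disc with centre $\|v_u\|$ and radius $\|v_u\|/2$. For $t\in S$ define
$$g^*(t)=M_3\Big[\int_{\{s\in I:\ sx\in U\}}e^{isy}\ \overline{e_{sx}(s)}\ \frac{F^{sx}(t)}{\hat z(sx)}\,ds\Big]. \tag{3.2}$$
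The integrand is bounded, because $F^u\le\|v_u\|/(9\sigma)$ on $S$ when $u\in U$. Let $\hat g(t)$ be the point nearest to $g^*(t)$ in the disc $|z|\le2C_0/t$. Put
$$\hat\varphi=\hat b\,\hat g\ \text{ on }S,\qquad\hat\varphi=0\ \text{ on }I\setminus S .$$

This defines $\hat\varphi$ on all the bands. Put $\hat\varphi(t)=M_3[e^{ity}]$ for $0\le t<\ell$, put $\hat\varphi=0$ beyond the last band, and let $\hat\varphi(-t)=\overline{\hat\varphi(t)}$. The new pilot $F^+$ is the $L^2$ projection onto $\mathcal C$ of
$$y\longmapsto\frac1{2\pi}\int e^{-ity}\hat\varphi(t)\,dt .$$

## 4. Convergence Rate of $\hat f_n(x)$

**Lemma 6.** *There are $r$ and $N_0$, depending only on $L,\rho$, such that for $N\ge N_0$*
$$E\|F^+-f\|_2^2\le\frac14E\|F-f\|_2^2+C\frac{\log N}N .$$

**Proof.** Fix a band $I$, and put $B_I=\int_I|b|^2$. We use two elementary facts. For any function $h$ on $I$ and any $G\in L^2(R)$,
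$$\int\|hG^u\|^2du=\|G\|_2^2\int_I|h(t)|^2\frac{dt}t. \tag{4.1}$$
Since $\|e_u\|\le1$,
$$\int\!\!\int_I|e_u(s)|^2\,\frac{w(u/s)}s\,ds\,du\le\int\frac{w(u/(2\tau))}\tau\,du\le C. \tag{4.2}$$

From $\varphi=bg$ and the definition of $\hat\varphi$,
$$|\hat\varphi-\varphi|\le\frac{2C_0}t|\hat b-\gamma b|+\frac{C_0}t|b|1_{I\setminus S}+|b|1_S|\gamma\hat g-g|. \tag{4.3}$$
By Lemma 4, the expected squared norm of the first term is at most $C(1+B_I)/(rN)+CrB_IE\delta^2$.

The other two terms are always bounded by $C/t$. So their contribution on $\mathcal G^c$ is at most $C\tau^{-1}P(\mathcal G^c)\le C/N$. On $\mathcal G$ the second term contributes at most $C/N$, by Lemma 5(i).

Since $|g/\gamma|\le2C_0/t$, we have $|\gamma\hat g-g|\le|\gamma g^*-g|$. It remains to bound $E\,1_{\mathcal G}\|b1_S(\gamma g^*-g)\|^2$.

*The variance.* On $\mathcal G$, Lemma 5(ii) gives
$$\|b1_SF^u\|\le\tfrac52|\hat z(u)|,\qquad u\in U. \tag{4.4}$$
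Let $W$ be the function averaged in (3.2), multiplied by $1_{\mathcal G}b1_S$. It takes values in $L^2(I)$ and is determined before the third block. By (2.3) and (4.4),
$$V(x)\le C\int_I|e_{sx}(s)|^2ds .$$
The substitution $u=sx$ and (4.2) give $\int Vw\le C$. Hence Lemma 2 yields
$$E\,1_{\mathcal G}\|b1_S(g^*-g^\circ)\|^2\le C/N, \tag{4.5}$$
where $g^\circ$ is the centre of $g^*$. By (1.4) and the same substitution,
$$g^\circ=\int_Ua(u)\frac{\langle bf^u,e_u\rangle}{\hat z(u)}F^u\,du .$$

*The bias.* Comparing with (1.4), we obtain $b1_S(\gamma g^\circ-g)=\int a(u)R_u\,du$, where
$$R_u=1_U(u)\frac{\gamma\langle bf^u,e_u\rangle-\hat z(u)}{\hat z(u)}\,b1_SF^u-1_{U^c}(u)\,b1_SF^u+b1_S(F-f)^u .$$
Therefore
$$\|b1_S(\gamma g^\circ-g)\|^2\le\|a\|_2^2\int\|R_u\|^2du. \tag{4.6}$$
On $\mathcal G$ and for $u\in U$, the number $\gamma\langle bF^u,e_u\rangle$ lies in the disc used to define $\hat z(u)$. This follows from Lemma 5(ii) and $|\gamma-1|\le1/4$. Hence
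$$|\hat z(u)-\gamma\langle bF^u,e_u\rangle|\le|\langle(\hat b-\gamma b)F^u,e_u\rangle| .$$
Together with (4.4), this shows that on $\mathcal G$
$$\|R_u\|\le C\Big\{\|b(F-f)^u\|+1_{U^c}(u)\|b1_SF^u\|+\|(b^\circ-\gamma b)F^u\|+|\langle(\hat b-b^\circ)F^u,e_u\rangle|\Big\}.$$

We square the four terms, integrate over $u$, and take expectations on $\mathcal G$.

- By (4.1), the first gives at most $B_IE\delta^2/\ell$.
- By Lemma 5(iii), the second gives at most $C(\ell/N)(\ell/\tau)^{1/5}$.
- By (4.1) and Lemma 4, the third gives at most $CB_I\{rE\delta^2+1/(rN)\}$.

For the fourth term we use that $e_u$ was chosen before the second block. Apply Lemma 2 in the space $L^2(du)$ to
$$W(x,y)(u)=\int_Ie^{isy}\frac{\kappa_s(x)}{\hat d(s)}F^u(s)\overline{e_u(s)}\,ds .$$
We have $\|\kappa_s\|_2^2F^u(s)^2\le Cw(u/s)/(rs)$. So (2.3) and (4.2) give $\int Vw\le\int V\le C/r$, and the fourth term contributes at most $C/(rN)$.

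*Summation.* From (4.3), (4.5) and (4.6),
$$E\int_I|\hat\varphi-\varphi|^2\le C\Big\{\frac{1+B_I}{rN}+\frac\ell N\Big(\frac\ell\tau\Big)^{1/5}+B_I\Big(r+\frac1\ell\Big)E\delta^2\Big\}.$$
There are at most $C\log N$ bands, and both $\sum B_I$ and $\sum(\ell/\tau)^{1/5}$ are bounded by $C$. The interval $[0,\ell)$ contributes at most $C\ell/N$, by Lemma 2. The frequencies beyond the last band exceed $\sqrt N$, and they contribute at most $C_0^2\|b\|_2^2/N$.

Projection onto $\mathcal C$ does not increase the distance to $f$. By Plancherel's theorem,
$$E\|F^+-f\|_2^2\le C\Big(r+\frac1\ell\Big)E\delta^2+\frac{C\log N}{rN}.$$
Choose $r$ small and then $N_0$ large. ∎

We can now define the estimator. Fix $k_0$ with $2^{k_0}-1\ge N_0$, and let $k_n$ be the largest integer with $6\cdot2^{k_n}\le n$. Start from any fixed member of $\mathcal C$. For $k=k_0,\dots,k_n$, apply the step $F\mapsto F^+$ with $N=2^k-1$ to the next $3\cdot2^k$ observations. This uses at most $n$ observations. Let $\hat f_n$ be the final pilot, which is the initial one if $k_n<k_0$.

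**Theorem 1.** *For every $L\ge1$ and $1/2\le\rho<1$,*
$$\sup_{\mathcal P(L,\rho)}E\|\hat f_n-f\|_2^2\le C\,\frac{\log n}n,\qquad n\ge2 .$$

**Proof.** The set $\mathcal C$ is bounded in $L^2$, so we may assume $k_n\ge k_0$. Iterating Lemma 6,
$$E\|\hat f_n-f\|_2^2\le C4^{k_0-k_n}+C\sum_{k=k_0}^{k_n}4^{k-k_n}\,k2^{-k}\le Ck_n2^{-k_n}.$$
Since $2^{k_n}>n/12$, the result follows. ∎

**Remark 1.** The estimator uses $L$ and $\rho$, but no other information on $p$ and $q$. We have not tried to make its constants suitable for practical use.

## 5. Lower Bounds for the Rate of Convergence

**Lemma 7.** *Consider two models satisfying (C1) and (C2), the second marked by tildes. Put*
$$\Delta(y)=\int(p_1-\tilde p_1)(x,y)f(x)\,dx,\qquad J=\iint\frac{(p_1-\tilde p_1)^2}{\tilde p_1}(x,y)\,f(x)\,dy\,dx .$$
*Then (i) $\|\Delta\|_2\le C\|f-\tilde f\|_2$; (ii) the total variation distance between the two laws of $(X_1,\dots,X_n)$ is at most $\sqrt{nJ}+C\lambda^n$.*

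**Proof.** By stationarity,
$$(f-\tilde f)(y)=\Delta(y)+\int\tilde p_1(x,y)(f-\tilde f)(x)\,dx. \tag{5.1}$$
The last term is the convolution of $\tilde p$ with $E\{|\tilde A|^{-1}(f-\tilde f)(\cdot/\tilde A)\}$. Its $L^2$ norm is at most $E|\tilde A|^{-1/2}\|f-\tilde f\|_2$, and $E|\tilde A|^{-1/2}\le1+4L$. This proves (i).

Run both chains for $2n$ steps from the initial density $f$. By the chain rule, the Kullback divergence of the first path law from the second is at most $2nJ$. By Pinsker's inequality, their distance is at most $\sqrt{nJ}$. The last $n$ values of the first path have the stationary law. By Lemma 1(ii), those of the second are within $C\lambda^n$ of their stationary law. ∎

We use Assouad's lemma (see Tsybakov, 2009) in the following form. Suppose that models indexed by binary vectors $\omega$ satisfy
$$\|f_\omega-f_{\omega'}\|_2^2\ge\sum_k\alpha_k1\{\omega_k\ne\omega'_k\}.$$
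Suppose also that the sample laws are within $1/2$ in total variation whenever $\omega,\omega'$ differ in one coordinate. Then every estimator has maximal risk at least $\sum\alpha_k/16$. Indeed, passing to the nearest $f_\omega$ at most doubles the error, and each coordinate is wrong with average probability at least $1/4$.

The next two theorems hold even when the coefficient law is known and the innovation density is smooth. Fix an absolutely continuous density $q$ with
$$\int\theta^2q(\theta)d\theta\le\rho^2,\qquad q(0)>0,\qquad\int(q')^2/q<\infty,$$
for example the $N(0,1/4)$ density. Let $p_*(y)=(2/\pi)(1+y^2)^{-2}$, whose characteristic function is $(1+|t|)e^{-|t|}$.

For an integer $\beta\ge0$, let $\mathcal Q_\beta$ consist of the models with this $q$ for which $p_*/2\le p\le2p_*$ and the derivatives of $p-p_*$ up to order $\beta$ are bounded by $1$. In these models $f(0)\ge Ep_*(AX)/2$, which is bounded below by Chebyshev's inequality. Hence $\mathcal Q_\beta\subset\mathcal P(L,\rho)$ for large $L$. With the $N(0,1/4)$ density, it is enough that $L$ exceed an absolute constant. In the rest of this section, the positive constants $c,C$ may also depend on $q$ and $\beta$.

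The assumptions on $q$ imply $q'\in L^2$, and so $a\in L^1$. By Lemma 1(i) and dominated convergence,
$$tg(t)=\int a(u)f(u/t)\,du\longrightarrow2\pi q(0)f(0),\qquad t\to\infty,$$
uniformly on $\mathcal Q_\beta$. Thus there is an integer $t_0\ge1$ with
$$|g(t)|\ge c/t,\qquad t\ge t_0. \tag{5.2}$$

Let $\chi$ be a real even Schwartz function whose Fourier transform is supported in $(-1/2,1/2)$ and equals $1$ on $[-1/4,1/4]$. Then $|\chi|+|\chi'|\le Cp_*$. For integers $k\geq1$, put $\chi_k(y)=\chi(y)\cos ky$. These functions have integral zero, and their Fourier transforms have disjoint supports.

**Theorem 2.** *For every $\beta$ and all large $n$,*
$$\inf_{\hat f}\sup_{\mathcal Q_\beta}E\|\hat f-f\|_2^2\ge c\,\frac{\log n}n .$$
*Together with Theorem 1, this proves (1.3).*

**Proof.** We first show that, for any model in $\mathcal Q_\beta$,
$$\int f(x)\int\frac{\{E\chi_k(y-Ax)\}^2}{Ep_*(y-Ax)}\,dy\,dx\le\frac Ck. \tag{5.3}$$
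The inner integral is at most $C$, since $|\chi_k|\le Cp_*$. On the other hand, integration by parts in $\int\chi(y-\theta x)q(\theta)e^{-ik\theta x}d\theta$ gives
$$|E\chi_k(y-Ax)|\le\frac C{k|x|}E\Big\{p_*(y-Ax)\Big(|x|+\Big|\frac{q'}q(A)\Big|\Big)\Big\}.$$
By the Cauchy–Schwarz inequality, the inner integral is also at most $C(1+x^2)/(kx)^2$. As $f$ is a bounded density, (5.3) follows.

For a small constant $c_1$ and $\omega_k\in\{0,1\}$, take the innovation densities
$$p_*+\frac{c_1}{\sqrt n}\sum_{t_0<k\le n^{1/(2\beta+4)}}\omega_k\sqrt k\,\chi_k .$$
They belong to $\mathcal Q_\beta$ for large $n$, because $(\beta+3/2)/(2\beta+4)<1/2$. If two indices differ in one coordinate, (5.3) gives $J\le Cc_1^2/n$. By Lemma 7(ii), the sample laws are then within $1/2$ for small $c_1$ and large $n$.

For any two indices, the Fourier transform of $\Delta$ is $(b_\omega-b_{\omega'})g_\omega$. Integrate its squared modulus over the intervals $|t-k|\le1/4$, and use (5.2) and Lemma 7(i). We get
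$$\|f_\omega-f_{\omega'}\|_2^2\ge c\sum_k\frac{1\{\omega_k\ne\omega_k'\}}{nk}.$$
Assouad's lemma finishes the proof. ∎

**Theorem 3.** *For every $\beta$, all large $n$, and every nonrandom $K\in L^2(R)$ and $h_n>0$, both of which may depend on $n$,*
$$\sup_{\mathcal Q_\beta}E\|f_n-f\|_2^2\ge c\,n^{-(2\beta+2)/(2\beta+3)}.$$
*For $\beta=0$ the right side is $cn^{-2/3}$.*

**Proof.** By Lemma 1(ii) and (1.4), the covariance of $e^{itX_j}$ at lag $l\ge1$ has modulus at most
$$\min\{C\lambda^l,\ 2E|a(tX)|\}\le C\min\{\lambda^l,t^{-1/2}\}.$$
At lag $0$ it equals $1-|\varphi(t)|^2$. Hence, uniformly on $\mathcal Q_\beta$, the empirical characteristic function has variance at least $1/(2n)$ for all sufficiently large $t$.

Let $H$ be the Fourier transform of $h_n^{-1}K(\cdot/h_n)$, and let $T=\lceil n^{1/(2\beta+3)}\rceil$. For large $n$,
$$2\pi E\|f_n-f\|_2^2\ge\int_T^\infty\Big(|1-H|^2|\varphi|^2+\frac{|H|^2}{2n}\Big)dt .$$
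Consider the intervals $|t-k|\le1/4$, $T<k\le2T$. On each of them, either $\int|H|^2\ge1/8$ or $\int|1-H|^2\ge1/8$. If the first inequality holds for every $k$, the risk is at least $cT/n$.

Otherwise the second holds for some $k$. Take $p=p_*+c_1k^{-\beta}\chi_k$, which defines a model in $\mathcal Q_\beta$ for small $c_1$. By (5.2), $|\varphi|\ge cT^{-\beta-1}$ on the $k$th interval, so the risk is at least $cT^{-2\beta-2}$. ∎

**Remark 2.** Theorem 1 does not come from estimating the innovation density well. By (5.3), for fixed $n$ the models with densities $p_*$ and $p_*+c_1\chi_k$ become indistinguishable as $k\to\infty$, while $\|\chi_k\|_2$ stays constant. So $p$ has no uniformly $L^2$ consistent estimator on $\mathcal Q_0$.

## 6. Two Examples

The following examples show that Theorem 1 fails if (C3) is dropped, and also if the $L^2$ norm is replaced by the uniform norm.

**Theorem 4.** *Let $L$ exceed a suitable absolute constant.*

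*(i) Over the models satisfying only (C1) and (C2), the minimax mean integrated squared error is of order $n^{-2/3}$, and the kernel estimator attains it.*

*(ii) For all large $n$, $\ \inf_{\hat f}\sup_{\mathcal P(L,\rho)}E\sup_x|\hat f(x)-f(x)|\ge cn^{-1/3}$.*

**Proof.** The upper bound in (i) is the Corollary of Lemma 2. For the lower bounds, put $T=\lceil C_1n^{1/3}\rceil$ with $C_1$ large.

**Example 1 (a process that avoids the origin).** Let $A$ be uniform on $[0,1/4]$. Divide $[3,13/4]$ into $T$ equal intervals, and let $\psi_k$ be the tent function on the $k$th interval with slopes $\pm1/10$. Then $\|\psi_k\|_2^2=cT^{-3}$.

Let the distribution function $G_\omega$ of $\varepsilon$ be that of the uniform law on $[1,6]$ plus $\sum\omega_k\psi_k$. Then $1\le X\le8$, and
$$p_1(x,y)=\frac4x\{G_\omega(y)-G_\omega(y-x/4)\}.$$
Wherever this depends on $\omega$, we have $[y-x/4,y]\subset[1,6]$, and hence $p_1\ge1/10$. So $J\le CT^{-3}$ for indices that differ in one coordinate, and their sample laws are within $1/2$.

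For any two indices and $y\in[3,13/4]$, we have $y-X/4\le3$. Therefore
$$\Delta(y)=E(4/X)\sum_k(\omega_k-\omega_k')\psi_k(y),\qquad E(4/X)\ge1/2 .$$
Lemma 7(i) and Assouad's lemma give the lower bound $cT\cdot T^{-3}$. This proves (i).

**Example 2 (uniform noise).** Let $\varepsilon$ be uniform on $[-1,1]$, let $\tilde q$ be uniform on $[-1/2,1/2]$, and let
$$q(\theta)=\tilde q(\theta)+\tfrac12\,1\{4\le T|\theta|\le5\}-\tfrac12\,1\{T|\theta|\le1\},\qquad T\ge20 .$$
In both models $|X|\le2$ and $f\le f(0)=1/2$, so both belong to $\mathcal P(L,\rho)$.

The difference $p_1-\tilde p_1$ is bounded by $C/T$, and it vanishes unless $y$ is within $5|x|/T$ of $\pm1$. At such points $\tilde p_1\ge1/8$. Hence $J\le CT^{-3}$, and the two sample laws are within $1/2$.

On the other hand,
$$\Delta(1+2/T)=\frac1{4T}\int_4^5P(|X|\ge2/v)\,dv\ge\frac1{8T}.$$
All terms of (5.1) are continuous in $y$, and its last term is at most $\frac12\|f-\tilde f\|_1\le2\|f-\tilde f\|_\infty$ in modulus. Thus $\|f-\tilde f\|_\infty\ge1/(24T)$. Under one of the two models, any estimator therefore has uniform error at least $1/(48T)$ with probability at least $1/4$. This proves (ii). ∎

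Part (ii) is a lower bound only. We have not determined the exact minimax rate in the uniform norm.

## References

Athreya, K. B., Saha, K. and Srivastava, R. (2017). AR(1) sequence with random coefficients: regenerative properties and its application. arXiv:1709.03753.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*, **20**, 1970–1984.

Bierens, H. J. (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions. *J. Amer. Statist. Assoc.*, **78**, 699–707.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, **27**, 898–924.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.*, **3**, 100–118.

Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, **89**, 517–525.

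Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, **35**, 1105–1145.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, **26**, 922–942.

Li, Z.-Y., Lu, Z. and Chai, G.-X. Nonparametric estimation of density function for sample process under mixing condition. Manuscript.

Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.*, **35**, 815–843.

Schick, A. and Wefelmeyer, W. (2009). Non-standard behavior of density estimators for sums of squared observations. *Statistics & Decisions*, **27**, 55–73.

Truquet, L. (2016). Root-$n$ consistent estimation of the marginal density in some time series models. arXiv:1610.09272.

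Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
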